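# How Much Variation Must Be Real? Sharp Bounds on Dispersion under Symmetric Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noise makes a measurement more dispersed than the quantity it measures. We ask how much of the observed dispersion must be real if errors are symmetric about the true value and small errors are at least as likely as large ones, while the error distribution may otherwise depend on the true value in any way. We allow true values to fall between categories and require symmetry even at the ends of a bounded scale. For every observed distribution with a finite mean, we show that one compatible true distribution is smallest in the convex order. It is obtained by cutting the histogram or density into horizontal layers and moving each layer to its midpoint. It attains the sharp lower bounds on all convex parameters at once, and gives a closed-form sharp bound on reliability from a single measurement. We also prove a converse for continuous errors. Among classes of symmetric unimodal errors closed under rescaling, mixing and limits, the full class is the only nontrivial one for which such a distribution always exists. In particular, it can fail to exist for heteroscedastic Gaussian errors. We apply the bounds to regression slopes and to error budgets in randomized trials.

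## 1 INTRODUCTION

Variation in test scores, symptom scales and reported incomes is partly real and partly noise. The real share of the variance, called the **reliability**, determines how much a regression slope is attenuated and how much inequality is overstated. It is usually estimated from repeated measurements, or by assuming that errors are independent of the true value. With one measurement and no independence, it may seem that nothing can be said. Unbiased errors, for example, can explain any observed distribution as noise around a constant.

Finkelstein et al. [2021] bound parameters of a mismeasured discrete variable by writing assumptions as constraints in a linear program (LP). Two of their assumptions concern the shape of the errors: (A2), that errors are symmetric, and (A3), that their probabilities decrease with distance. Neither requires independence, and neither limits how often errors occur. Their method treats one parameter at a time, and different parameters could have different worst cases. We ask whether the worst cases coincide. *Under these assumptions, is there a single least dispersed truth, and what is it?*

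In Section 3, we answer this question in closed form, under the two conventions stated in Section 2. Under (A2) alone, the answer follows from a classical rearrangement inequality. Under (A2) and (A3), it is given by the midpoints of the horizontal layers of the observed histogram. If the measurement $Y$ is integer valued with probabilities $p$, the largest possible error variance is

$$\frac12\sum_{a<b}(b-a)\min_{a\le y\le b}p(y). \tag{1}$$

The construction extends to every distribution on the line with a finite mean.

In Section 4, we show that this structure is special. Every nontrivial strengthening of symmetric unimodality that is closed under rescaling, mixing and limits loses it. In Section 5, we apply the results to regression and causal parameters, and Section 6 gives an example. All proofs are in the supplementary materials that follow the references.

## 2 MEASUREMENT ERROR AND THE CONVEX ORDER

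Let $X$ be an unobserved real variable, and let $Y$ be its measurement. The law $P$ of $Y$ is known and has a finite mean. We consider three models.

**(S) Symmetric errors.** Given $X$, the law of $Y-X$ is symmetric about zero.

**(U) Symmetric unimodal errors.** In addition to (S), this law consists of a possible atom at zero and a density that is non-increasing in the distance from zero.

**(D) Discrete version of (U).** In addition to (S), $Y$ is integer valued and $\Pr(Y=y\mid X=x)$ is non-increasing in $|y-x|$.

Model (S) corresponds to (A2), and model (D) to (A2) with (A3). We also use the **error budget** (A0), which requires $\Pr(X\ne Y)\le\epsilon$ for some $\epsilon\in[0,1]$.

We adopt two conventions. First, $X$ need not be an integer. Under (D), symmetry forces $2X$ to be one. Section 3.3 treats integer $X$. Second, on a bounded scale, values off the scale have probability zero, so an error is allowed only if its mirror image is on the scale. Finkelstein et al. [2021] compare only categories on the scale. Their version is weaker at the ends and permits bias, as Remark 1 quantifies.

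The **identified set** of a model is the set of laws of $X$ that occur together with $Y\sim P$. We write $X\le_{cx}X'$ if $\mathbb E g(X)\le\mathbb E g(X')$ for every convex $g$. Each model gives $\mathbb E[Y\mid X]=X$ and allows $X=Y$. Thus $P$ is the largest element of the identified set in this **convex order**.

**Definition 2.1** (Least dispersed distribution)**.** A member of the identified set is **least dispersed** if it is below every other member in the convex order.

Such a distribution is unique when it exists. It gives the sharp lower bound on every parameter that increases in the convex order, including the variance, the mean absolute deviation and all upper tail averages.

## 3 CLOSED-FORM BOUNDS

### 3.1 SYMMETRIC ERRORS

Let $q$ be the quantile function of $P$.

**Procedure 1** (Fold)**.** *Draw $U$ uniformly from $(0,1)$ and set $Y=q(U)$. If $\min(U,1-U)\le\epsilon/2$, set $X^*=\{q(U)+q(1-U)\}/2$. Otherwise set $X^*=Y$.*

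**Proposition 1.** *Under (S) and (A0), the law of $X^*$ in Procedure 1 is least dispersed.*

For $\epsilon=1$, this restates the known fact that the countermonotone coupling minimizes a sum in the convex order [Tchen, 1980]. Indeed, $X$ is the average of $Y$ and $2X-Y$, which both have law $P$.

### 3.2 SYMMETRIC ERRORS THAT DECREASE WITH DISTANCE

Folding pairs distant values and ignores everything between them. Under (D), an error that reaches two values must also put mass on every intermediate value. Valleys in the histogram therefore limit how far mass can have moved.

For $v>0$, call the maximal runs of consecutive integers in $\{y:p(y)>v\}$ the **layers** at height $v$.

**Procedure 2** (Slice)**.** *Draw $Y\sim p$, then draw $V$ uniformly from $(0,p(Y))$. Let $X^*$ be the midpoint of the layer at height $V$ that contains $Y$.*

For model (U), let $p$ be the density of the absolutely continuous part of $P$, and define

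$$c(a,b)=\operatorname*{ess\,inf}_{a<y<b}p(y),\qquad p_-(y)=\sup_{a<y<b}c(a,b).$$

The layers at height $v$ are now the connected components of the open set $\{p_->v\}$. We apply Procedure 2 to the part $p_-(y)\,dy$ of $P$, with $p_-$ in place of $p$, and set $X^*=Y$ on the rest. If $p$ is continuous, then $p_-=p$.

**Proposition 2.** *Under (U), and under (D) when $P$ is supported on the integers, the law of $X^*$ in Procedure 2 is least dispersed. Under (U), for every $t$,*

$$\mathbb E(X^*-t)_+=\mathbb E(Y-t)_+-\int_0^\infty s\,c(t-s,t+s)\,ds. \tag{2}$$

No smoothness or unimodality of $P$ is needed. The bounds follow directly.

**Corollary 1.** *In each of these models, the sharp bounds on $\mathbb E g(X)$ for convex $g$ are $\mathbb E g(X^*)$ and $\mathbb E g(Y)$. If $P$ has finite variance, the identified set for $\operatorname{Var}X$ is $[\operatorname{Var}Y-\bar\sigma^2,\operatorname{Var}Y]$. Under (D), $\bar\sigma^2$ is given by (1). Under (U),*

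$$\bar\sigma^2=\frac12\iint_{a<b}(b-a)\,c(a,b)\,da\,db.$$

*Under (S) and (A0),*

$$\bar\sigma^2=\iint_{a<b}\min\{\Pr(Y<a),\Pr(Y>b),\epsilon/2\}\,da\,db.$$

In particular, all of the variation can be noise under (U) or (D) only if $P$ is itself symmetric and unimodal. If $Y$ is exponential, the sharp lower bound on the reliability is $1-\pi^2/12\approx0.18$ under (S), and exactly $1/2$ under (U).

### 3.3 INTEGER TRUE VALUES AND BOUNDED SCALES

Requiring $X$ to be an integer shrinks the identified set, so the bounds above remain valid. The next result describes their sharpness.

**Proposition 3.** *Suppose that $X$ and $Y$ are both integer valued, and impose no error budget.*

*(a) Under (S), a least dispersed distribution is obtained by applying Procedure 1 separately to the even and the odd values of $Y$.*

*(b) Under (D), the value $\mathbb E(X^*-t)_+$ from Procedure 2 is still the sharp lower bound on $\mathbb E(X-t)_+$ for each integer $t$. These bounds need not be attained simultaneously.*

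**Remark 1.** *Suppose instead that $X,Y\in\{1,\dots,k\}$, and that (A2) and (A3) compare only categories on the scale. Then the mean is no longer identified. Its identified set is*

$$\Big[\mathbb EY-\sum_b(b-1)\min_{1\le y\le b}p(y),\ \ \mathbb EY+\sum_a(k-a)\min_{a\le y\le k}p(y)\Big].$$

*If $p(1)=p(k)=0$, this model coincides with (D) for integer $X$.*

## 4 STRONGER ERROR ASSUMPTIONS

Analysts often assume more than (U), for instance that errors are Gaussian with a standard deviation that varies between units. Such an assumption can only tighten the bounds. We now show that it also separates their worst cases.

**Definition 4.1** (Error class)**.** An **error class** is a set $\mathcal K$ of symmetric unimodal laws that contains the point mass $\delta_0$ and is closed under rescaling, mixing and limits in total variation. It is **nontrivial** if it contains a law with finite mean other than $\delta_0$. The associated model requires the law of $Y-X$ given $X$ to lie in $\mathcal K$ almost surely.

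Closure under rescaling says that the assumption does not depend on the units of measurement. Closure under mixing lets the error law vary with unobserved characteristics.

**Proposition 4.** *Let $\mathcal K$ be a nontrivial error class. A least dispersed distribution exists for every $P$ with finite mean if and only if $\mathcal K$ contains all symmetric unimodal laws.*

The proof joins two shifted copies of an error law into one observed distribution. A least dispersed explanation of that distribution must use a new, flatter error law. Repeating the construction forces the uniform law into $\mathcal K$.

**Corollary 2.** *Let $Z$ be nondegenerate, symmetric and unimodal with finite mean. Consider the model $Y=X+\sigma Z$, where $\sigma\ge0$ is arbitrary and $Z$ is independent of $(X,\sigma)$. A least dispersed distribution exists for every $P$ with finite mean if and only if $Z$ is uniform.*

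Gaussian, Laplace and triangular errors therefore all lack this property.

## 5 AUXILIARY VARIABLES AND CAUSAL PARAMETERS

Let $C$ be an observed vector with finitely many values, which may include a treatment, an outcome and covariates. Suppose that (S), (U) or (D) holds conditionally on $(X,C)$, and that $Y$ has finite variance. Let $\bar\sigma_C^2$ be the average over $C$ of the bound in Corollary 1 for the law of $Y$ given $C$.

**Corollary 3.** *The identified set for the second moment matrix of $(1,X,C)$ is obtained from that of $(1,Y,C)$ by subtracting any $\sigma^2\in[0,\bar\sigma_C^2]$ from the entry $\mathbb EY^2$. If $O$ is a component of $C$ with $\operatorname{Cov}(Y,O)\ne0$, the identified set for the least squares slope of $O$ on $X$ is the interval with endpoints*

$$\frac{\operatorname{Cov}(Y,O)}{\operatorname{Var}Y}\qquad\text{and}\qquad\frac{\operatorname{Cov}(Y,O)}{\operatorname{Var}Y-\bar\sigma_C^2}.$$

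This interval lies inside the classical one between the direct and reverse regressions [Frisch, 1934]. It is strictly shorter whenever $Y$ is asymmetric within some stratum of $C$. Varying the same scalar $\sigma^2$ gives sharp bounds on a treatment coefficient adjusted linearly for a mismeasured confounder $X$, wherever that coefficient is defined.

Layers also determine the bounds on threshold probabilities, which are not convex parameters. For integer $t$, define

$$m_t(s)=\min_{|y-t|\le s}p(y),\qquad J_t=\sum_{s\ge1}m_t(s).$$

**Proposition 5.** *Under (D) and (A0) with integer $X$, the identified set for $\Pr(X\ge t)$ is*

$$\big[\Pr(Y\ge t)-\min(\epsilon/2,J_{t-1}),\ \ \Pr(Y\ge t)+\min(\epsilon/2,J_t)\big].$$

Consider a randomized trial in which these constraints hold within each arm and nothing else links the arms. Suppose that treatment lowers $\Pr(Y\ge t)$ by $\delta>0$. Write $J$ for $J_{t-1}$ in the control arm and $J'$ for $J_t$ in the treated arm. Under (A0) alone, a budget of $\delta/2$ is needed to explain the effect away. Under (D), the budget needed is exactly $\delta$, provided that $\delta\le2\min(J,J')$. If $\delta>J+J'$, no budget suffices. Finkelstein et al. [2021] found the same factor of two numerically, in a related model with noncompliance.

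## 6 NUMERICAL EXAMPLE

Consider a hypothetical five-point scale with $p=(0.50,0.25,0.12,0.08,0.05)$, so that $\operatorname{Var}Y=1.385$. Its layers are $\{1,\dots,b\}$ for $b=1,\dots,5$. Procedure 2 puts masses $(0.25,0.26,0.12,0.12,0.25)$ on the points $(1,1.5,2,2.5,3)$. Corollary 1 gives the last three rows below.

| Model | Largest error variance | Smallest reliability |
|---|---|---|
| Unbiased errors only | 1.385 | 0 |
| (S) | 1.125 | 0.19 |
| (D) | 0.795 | 0.43 |
| (S) and (A0), $\epsilon=0.1$ | 0.400 | 0.71 |

Under (D), at least $42\%$ of the variance is real, however frequent the errors are. The boundary convention matters here. Under the weaker version in Remark 1, the constant $X=1$ would be compatible with this decreasing histogram.

## 7 RELATED WORK

Our assumptions come from Finkelstein et al. [2021], who also raise the problem of bounding moments of continuous variables. Horowitz and Manski [1995] and Molinari [2008] study bounds under restrictions on error probabilities. More recently, Bellot [2026] gives a graphical criterion for linear causal bounds, and Meza [2026] constructs outer bounds under imperfect measurement from Wasserstein neighborhoods. Small and Rosenbaum [2009] allow symmetric errors whose law varies with the true value, and combine them with a threshold that errors never cross.

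The closest idea is due to Delaigle and Hall [2016]. They assume symmetric errors *independent* of $X$, and select the distribution of smallest variance among those sharing the observed phase function. We drop independence. The minimizer then becomes explicit, and it minimizes every convex parameter.

Under (S), the identified set consists of the laws of averages of two variables with marginal $P$. This set is intricate even for uniform $P$ [Mao et al., 2019], although its convex-order minimum is classical [Tchen, 1980]. The decomposition of a density into horizontal layers is also familiar. It underlies slice sampling [Neal, 2003] and layered couplings [Wilson, 2000], and Hegazy and Li [2022] show that it has an entropy optimality property in quantization. Critchley and Jones [2008] use the two ends of each level set to describe skewness. We are not aware of an earlier proof that layer midpoints are least in the convex order, or of a converse such as Proposition 4.

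## 8 DISCUSSION

Symmetric errors that decrease with distance leave a single least dispersed explanation of the data, which can be read off the histogram. Within the error classes of Definition 4.1, no stronger nontrivial assumption does so for all data.

We have treated the observed distribution as known. Expression (1) is increasing in every $p(y)$, so substituting simultaneous upper confidence limits gives a valid upper confidence bound on the error variance. We have not characterized the whole identified set, or derived a closed-form variance bound under (D) with integer $X$. We also do not know which classes strictly between (U) and (S) admit least dispersed distributions.

## SUPPLEMENTARY MATERIALS

### A PRELIMINARIES

We use two standard facts.

1. For integrable variables with equal means, $X\le_{cx}X'$ if and only if $\mathbb E(X-t)_+\le\mathbb E(X'-t)_+$ for all $t$ [Shaked and Shanthikumar, 2007, Section 3.A].
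2. By Khintchine's theorem, every symmetric unimodal law is a unique mixture of uniform laws on $(-r,r)$, $r\ge0$, where $r=0$ means $\delta_0$ [Dharmadhikari and Joag-Dev, 1988, Chapter 1]. Explicitly, the law is $\alpha\delta_0+f(y)\,dy$ with $f(y)=w((|y|,\infty))$. We call the measure $w$ on $(0,\infty)$ its **radius measure**.

Under (S), $2X-Y$ has law $P$. Hence $X$ is integrable and $\mathbb E[Y\mid X]=X$. We may write $Y=X+RW$, with $R\ge0$ and $W$ independent of $(X,R)$. Under (S), we take $W$ to be a fair sign. Under (U), we take it to be uniform on $(-1,1)$. We call $(X-R,X+R)$ the interval of a unit.

Define

$$G(t)=\mathbb E(Y-t)_+-\mathbb E(X-t)_+,\qquad d=(R-|X-t|)_+.$$

By the first fact, a joint law that maximizes $G(t)$ for every $t$ gives a least dispersed distribution.

Condition on $(X,R)$. If $X\le t$, direct integration shows that the contribution to $G(t)$ is $d/2$ when $W$ is a sign. It is $d^2/(4R)$ when $W$ is uniform and $R>0$, and zero when $R=0$. The same formulas hold for $X>t$, because $(y-t)_+-(t-y)_+$ is linear in $y$. Integrating them over $t$ gives $R^2/2$ and $R^2/6$. In both cases,

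$$\mathbb E(Y-X)^2=2\int G(t)\,dt. \tag{3}$$

### B PROOFS OF THE CLOSED-FORM BOUNDS

**Proof of Proposition 1.** Since $d=\int_0^\infty\mathbb I(s<d)\,ds$,

$$G(t)=\int_0^\infty\tfrac12\Pr(X-R<t-s,\ X+R>t+s)\,ds.$$

On the displayed event, each of $Y<t-s$ and $Y>t+s$ has conditional probability $1/2$, and $Y\ne X$. The integrand is therefore at most

$$\min\{\Pr(Y<t-s),\Pr(Y>t+s),\epsilon/2\}. \tag{4}$$

Procedure 1 satisfies (A0). It also satisfies (S), since on the folded part, replacing $U$ by $1-U$ preserves $X^*$ and reverses the error. The variable $V=\min(U,1-U)$ is uniform on $(0,1/2)$. For Procedure 1, the displayed event is

$$\{V\le\epsilon/2,\ q(V)<t-s,\ q(1-V)>t+s\}.$$

Up to a null set, this says that $V$ is below (4). Equality thus holds for all $t$ and $s$. ∎

**Proof of Proposition 2.** Consider (U) first. For $a<b$, let

$$H(a,b)=\mathbb E\big[(2R)^{-1};\ X-R\le a,\ b\le X+R\big].$$

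Since $d^2/2=\int_0^\infty s\,\mathbb I(s\le d)\,ds$,

$$G(t)=\int_0^\infty s\,H(t-s,t+s)\,ds.$$

The units whose intervals contain $(a,b)$ contribute the constant density $H(a,b)$ to the law of $Y$ on $(a,b)$. Hence $H(a,b)\le c(a,b)$.

We now check that Procedure 2 attains all these inequalities. The set $\{p_->v\}$ is the union of the intervals $(a,b)$ with $c(a,b)>v$, so it is open. Rational endpoints suffice in the definition of $p_-$, so $p_-\le p$ almost everywhere. Thus $P-p_-(y)\,dy$ is a nonnegative measure, and every layer is bounded.

On the sliced part, $(Y,V)$ has Lebesgue measure on the region $0<v<p_-(y)$. Given $V$ and the layer, $Y$ is uniform on that layer, so (U) holds. A layer $I$ at height $v$ has probability $|I|\,dv$ and satisfies $2R=|I|$. Therefore $H(a,b)$ is the length of the set of heights at which some layer contains $(a,b)$. Since $p_-\ge c(a,b)$ throughout $(a,b)$, this length is at least $c(a,b)$. So $H=c$, which proves optimality and (2).

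For (D), let $\tilde Y$ be $Y$ plus an independent uniform variable on $(-1/2,1/2)$. If $(X,Y)$ satisfies (D), then $(X,\tilde Y)$ satisfies (U). The density of $\tilde Y$ is the histogram of $p$. Its layers are the intervals $(l-1/2,r+1/2)$ for the discrete layers $\{l,\dots,r\}$. The continuous and discrete procedures therefore give the same law of $X^*$, which is below every law compatible with (D). In the discrete procedure, $Y$ is uniform on its layer given $V$ and the layer. So this law is itself compatible with (D). ∎

**Proof of Corollary 1.** The bounds follow from $X^*\le_{cx}X\le_{cx}Y$. Each model is closed under mixing joint laws, so all intermediate variances occur. Also, $\operatorname{Var}Y-\operatorname{Var}X=\mathbb E(Y-X)^2$.

The two integral formulas follow from (2), (3) and (4), with $a=t-s$ and $b=t+s$. Under (D), a layer of $n$ categories contributes

$$\frac{n(n^2-1)}{12}=\frac12\sum_{a<b\text{ in the layer}}(b-a)$$

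to the error variance per unit of height. The total height of the layers containing both $a$ and $b$ is $\min_{a\le y\le b}p(y)$. This gives (1). ∎

### C PROOF OF THE CONVERSE

Suppose that $\mathcal K$ is an error class for which least dispersed distributions always exist.

**Lemma 1.** *Let $\nu=\alpha\delta_0+f(y)\,dy\in\mathcal K$ have finite mean and radius measure $w$. Let $h>0$ satisfy $w(\{h\})=0$ and $w((h,\infty))>0$. Let $\bar w$ be the restriction of $w$ to $(h,\infty)$, normalized to a probability measure. Then there are variables $r_1,r_2$, each with law $\bar w$, such that $|r_1-r_2|\le2h$ and the following hold.*

*(i) If $\Pr(|r_1-r_2|<2h)>0$, then $\mathcal K$ contains a law with finite mean and no atom whose radius measure is carried by $(2h,\infty)$.*

*(ii) If $\alpha=0$ and $w$ is carried by $(h,\infty)$, then $\mathcal K$ contains a law with finite mean and no atom whose normalized radius measure is the law of $h+(r_1+r_2)/2$.*

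**Proof.** Define a finite measure

$$P_h=\alpha\delta_{-h}+\alpha\delta_h+f(|y|-h)\,dy,$$

and let $z$ be its total mass. We take $P_h/z$ as the observed distribution.

*Step 1: confining the true values.* The measure $P_h$ equals the shift of $\nu$ by $h$ on $(0,\infty)$. It dominates that shift on $(-\infty,0)$, because $f$ is unimodal. Assign $X=h$ to the shifted copy and $X=Y$ to the remainder. This is a compatible law with $X\le h$. By symmetry, there is also one with $X\ge-h$.

The least dispersed distribution therefore has $\mathbb E(X-h)_+=\mathbb E(-h-X)_+=0$. Fix a compatible joint law with this marginal, so that $|X|\le h$.

Write $(\ell,u)=(X-R,X+R)$, and define a measure on intervals by

$$m(B)=z\,\mathbb E\big[(2R)^{-1};\ R>0,\ (\ell,u)\in B\big].$$

Units with $R>0$ contribute the density $m(\ell<y<u)$ to $P_h$ at $y$.

*Step 2: the long intervals.* Put $\eta=w((h,\infty))$, which is finite. Beyond $h$ there are no left endpoints and no units with $R=0$. Comparing densities, and using right continuity and the mirror argument, gives

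$$m(u>y)=m(\ell<-y)=w((y-h,\infty))\qquad(y>h). \tag{5}$$

In particular, $m(u>2h)=m(\ell<-2h)=\eta$. Since $|X|\le h$, each of the conditions $u>2h$ and $\ell<-2h$ implies $\ell<0<u$.

The density of $P_h$ tends to $w([h,\infty))=\eta$ as $y\to0$. Hence $m(\ell<-\tau,u>\tau)\le\eta$ for every $\tau>0$, and so $m(\ell<0<u)\le\eta$.

It follows that the three conditions $u>2h$, $\ell<-2h$ and $\ell<0<u$ agree $m$-almost everywhere. Call the units that satisfy them *long*, and all others *short*. Under $m/\eta$ on the long intervals, set $r_1=u-h$ and $r_2=-\ell-h$. By (5), both have law $\bar w$. Moreover,

$$X=\frac{r_1-r_2}{2},\qquad R=h+\frac{r_1+r_2}{2}>2h.$$

This also gives $|r_1-r_2|\le2h$.

*Step 3: the short units.* Long units contribute the density $\eta$ on $[-2h,2h]$. By (5), they account for all of $P_h$ outside this interval. The contribution of short units on $(0,\infty)$ is therefore

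$$\alpha\delta_h+\big(f(y-h)-\eta\big)\,\mathbb I(0<y<2h)\,dy, \tag{6}$$

which is symmetric about $h$.

A short interval does not contain zero, and $P_h$ has no atom there. Thus (6) is the contribution of the event $B_+$ that a unit is short and has $X>0$. This event is determined by $(X,R)$, so

$$\mathbb E[X-h;B_+]=\mathbb E[Y-h;B_+]=0.$$

Since $X\le h$, we have $X=h$ almost surely on $B_+$. Similarly, short units with $X<0$ have $X=-h$. Hence almost every unit with $|X|<h$ is long.

*Step 4: new error laws.* In case (i), the event $|X|<h$ has positive probability. The law of $Y-X$ on this event is a mixture of members of $\mathcal K$, so it belongs to $\mathcal K$. It has finite mean, and all its radii exceed $2h$.

In case (ii), the measure (6) and its mirror image vanish, so all units are long. The unconditional law of $Y-X$ belongs to $\mathcal K$ and has finite mean. Its radius measure is proportional to the image of $m$ under $R$. ∎

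**Proof of Proposition 4.** Sufficiency is Proposition 2. For necessity, take $\nu\in\mathcal K$ with finite mean and $\nu\ne\delta_0$. Its radius measure $w$ is nonzero.

We first find a member of $\mathcal K$ that is flat near zero. Choose $h_0>0$ such that $w((h_0,\infty))>0$ and no number $3^jh_0$, $j\ge0$, is an atom of $w$. The masses $w((3^jh_0,3^{j+1}h_0])$ have a finite positive sum, so they cannot be non-decreasing in $j$. For some $h=3^jh_0$, therefore,

$$w((h,3h])>w((3h,9h]). \tag{7}$$

Apply Lemma 1 with this $h$, and suppose that $|r_1-r_2|=2h$ almost surely. Since $r_2>h$, the event $r_1\in(h,3h]$ would force $r_2=r_1+2h\in(3h,5h]$. This contradicts (7). Part (i) thus supplies $\nu_0\in\mathcal K$ with finite mean, no atom and all radii above $h$.

Now apply part (ii) repeatedly with the same $h$. Its hypotheses are preserved at each step, so we obtain $\nu_1,\nu_2,\dots\in\mathcal K$. Let $\rho_n$ have the normalized radius measure of $\nu_n$ as its law, and let $\mu_n=\mathbb E\rho_n$. Then $\rho_{n+1}$ is distributed as $h$ plus the average of two, possibly dependent, copies of $\rho_n$. By the triangle inequality,

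$$\mu_n=\mu_0+nh,\qquad\mathbb E|\rho_n-\mu_n|\le\mathbb E|\rho_0-\mu_0|<\infty.$$

Rescaling $\nu_n$ by $1/\mu_n$ gives the density $\frac12\Pr(\rho_n/\mu_n>|y|)$. Its $L^1$ distance from the uniform density on $(-1,1)$ equals $\mathbb E|\rho_n/\mu_n-1|$, which tends to zero. So $\mathcal K$ contains the uniform law. By rescaling, mixing and Khintchine's theorem, it contains every symmetric unimodal law. ∎

**Proof of Corollary 2.** The laws of $\sigma Z$, with $\sigma\ge0$ independent of $Z$, are symmetric and unimodal. They include $\delta_0$ and are closed under rescaling and mixing. If $\sigma_nZ$ converges weakly, then $(\sigma_n)$ is tight, because $\Pr(Z\ne0)>0$. Passing to a subsequence shows that the limit has the same form. These laws thus form a nontrivial error class.

Write $Z=\rho W$ with $W$ uniform. If $\sigma Z$ is uniform, uniqueness in Khintchine's theorem makes $\sigma\rho$ a positive constant. By independence, $\rho$ is constant, so $Z$ is uniform. Conversely, a uniform $Z$ generates all of (U). Now apply Proposition 4. ∎

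### D REMAINING PROOFS

Write $\phi_{x,y}=\Pr(X=x,Y=y)$.

**Proof of Corollary 3.** The joint law can be chosen separately in each stratum of $C$. By Corollary 1, $\mathbb E(Y-X)^2$ therefore ranges over $[0,\bar\sigma_C^2]$. Since $\mathbb E[Y-X\mid X,C]=0$, replacing $Y$ by $X$ changes no other first or second moment.

For the slope, apply the procedure within each stratum. Then

$$\operatorname{Var}Y-\bar\sigma_C^2=\operatorname{Var}\mathbb E[Y\mid C]+\mathbb E\operatorname{Var}(X^*\mid C).$$

By Cauchy–Schwarz, the first term is at least $\operatorname{Cov}(Y,O)^2/\operatorname{Var}O>0$. The second is positive if $Y$ is asymmetric in some stratum. This proves the slope formula and the comparison with the reverse regression. ∎

**Proof of Proposition 5.** We have $\Pr(X\ge t)-\Pr(Y\ge t)\le\Pr(X\ge t>Y)$. By symmetry, the right side is at most $\Pr(X\ne Y)/2\le\epsilon/2$.

If $x\ge t$ and $|y-t|\le s$, then $|x-y|\le|x-(t-s)|$, so $\phi_{x,t-s}\le\phi_{x,y}$. Summing over $x\ge t$ gives $\Pr(X\ge t,Y=t-s)\le m_t(s)$. Summing over $s\ge1$ gives the bound $J_t$.

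For attainment, take $\lambda\in[0,1]$ and set

$$\phi_{t,t-s}=\phi_{t,t+s}=\lambda m_t(s)\qquad(s\ge1), \tag{8}$$

with all remaining mass on the diagonal. Since $\phi_{t,t}=p(t)\ge m_t(1)\ge m_t(2)\ge\cdots$, this satisfies (D). It raises the target by $\lambda J_t$ and has error probability $2\lambda J_t$. Take the largest $\lambda$ allowed by the budget. The lower bound follows by reflection, and intermediate values by mixing. ∎

**Proof of Proposition 3.** (a) For integer $X$, the parity of $Y$ is determined by $(X,|Y-X|)$. So (S) continues to hold given that parity. Apply Proposition 1 in each parity class. The resulting midpoints are integers, and the convex order is preserved under mixing.

(b) Validity follows from Proposition 2. A layer $\{l,\dots,r\}$ containing $t$ contributes $1+2+\dots+\min(t-l,r-t)$ to $G(t)$ per unit of height, and other layers contribute nothing. Hence Procedure 2 has $G(t)=\sum_{s\ge1}s\,m_t(s)$. The integer-valued construction (8) with $\lambda=1$ has the same value.

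For the last claim, let $P$ be uniform on $\{1,2,3,4\}$, so that $X^*=5/2$. Attaining the bounds at both $t=2$ and $t=3$ forces $X\in\{2,3\}$. The value $Y=1$ can then come only from $X=2$, which gives $\phi_{2,3}=\phi_{2,1}=1/4$. Likewise, $\phi_{3,3}\ge\phi_{3,4}=1/4$. This contradicts $p(3)=1/4$. ∎

**Proof of Remark 1.** In $\sum_y(y-x)\phi_{x,y}$, terms whose mirror images are on the scale cancel. The remaining positive terms have $y=b\ge2x$. For such $b$, we have $\phi_{x,b}\le\phi_{x,y}$ for every $1\le y\le b$. Therefore

$$\mathbb E(Y-X)\le\sum_b(b-1)\sum_{x\le b/2}\phi_{x,b}\le\sum_b(b-1)\min_{1\le y\le b}p(y).$$

Equality holds when $\phi_{1,b}=\min_{1\le y\le b}p(y)$ for all $b$ and the remaining mass is on the diagonal. Reflection gives the other endpoint, and mixing gives the values between them.

If $p(1)=p(k)=0$, the inequality $\phi_{x,b}\le\phi_{x,1}$ for $b\ge2x$ and its reflection show that every error whose mirror image is off the scale has probability zero. The two models then coincide. ∎
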